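# Restarted adaptive operator extrapolation in uniformly convex Banach spaces: strong convergence and the optimal residual exponent in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study solvable inclusions $0\in(A+B)x$ in a real uniformly convex Banach space, where $A$ is maximal monotone and $B$ is monotone and Lipschitz continuous. A restarted and regularized version of the adaptive operator extrapolation method is proposed. Each step uses one value of $B$ and one resolvent of a translate of $A$, and each restart uses one more value of $B$. The method needs a bound for the modulus of convexity, but not the Lipschitz constant. Its outputs converge strongly to the solution nearest to the starting point. Neither smoothness of the space nor weak continuity of the duality mapping is assumed. If the modulus of convexity has power type $p$, the residual after $n$ evaluations of $B$ is $o(n^{-2/p})$, with an explicit worst-case bound of order $n^{-2/p}$. In 2-uniformly convex spaces this gives $o(1/n)$. Among deterministic methods, the worst-case order is optimal in $L_p[0,1]$ for $1<p\le2$, and optimal up to a logarithmic factor for $2<p<\infty$.

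**Keywords**

Monotone inclusion, operator extrapolation, restart, strong convergence, residual, lower complexity bound, uniformly convex Banach space

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$. This paper concerns the problem

$$\text{find } x\in E:\quad 0\in(A+B)x, \tag{1}$$

with a maximal monotone operator $A:E\to2^{E^*}$ and a monotone Lipschitz continuous operator $B:E\to E^*$. Operator equations, variational inequalities and convex-concave saddle problems all have this form. If $v\in(A+B)x$, we call $\|v\|_*$ a residual at $x$. For a saddle problem it measures the violation of the optimality conditions.

In Hilbert space, the forward-backward method [2] can diverge unless $B$ has an additional property such as cocoercivity. Tseng [3] removed this restriction by evaluating $B$ twice per step. Malitsky and Tam [4] showed that one evaluation suffices:

$$x_{n+1}=(I+\lambda A)^{-1}\bigl(x_n-2\lambda Bx_n+\lambda Bx_{n-1}\bigr).$$

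Shehu [5] carried Tseng's method, and a strongly convergent version of it, over to 2-uniformly convex and uniformly smooth spaces. In the same spaces, Denysov and Semenov [1] studied the operator extrapolation method

$$x_{n+1}=(J+\lambda_nA)^{-1}\bigl(Jx_n-\lambda_nBx_n-\lambda_{n-1}(Bx_n-Bx_{n-1})\bigr), \tag{2}$$

where $J$ is the normalized duality mapping and $\lambda_n$ is chosen adaptively. Their main theorem gives weak convergence to a solution, provided that one exists and $J$ is sequentially weakly continuous. They ask for a strongly convergent modification and for an extension to $L_p$ and $W_p^m$ with $p>2$. They also ask how fast $\|Bx_n\|_*$ decays, and mention $O(n^{-1/2})$ as a possible rate.

Izuchukwu, Reich and Shehu [6] studied (2) with a strongly convex, uniformly Fréchet differentiable Bregman function and obtained $\min_{i\le n}\|x_{i+1}-x_i\|=O(n^{-1/2})$. Linear convergence under a strong monotonicity assumption is proved in [7], and locally Lipschitz operators are treated in [8]. In the Hilbert setting, anchoring yields strong convergence [9] and residuals of order $1/n$ [10, 11]. For non-Euclidean norms, the classical $O(1/n)$ estimate [12] concerns the gap at an averaged point rather than the residual. Small gradients in general norms are studied in [13] for convex minimization.

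We modify (2) and obtain the following results.

- In every uniformly convex space, the outputs converge strongly and satisfy an explicit residual bound (Theorem 1). In $L_p$ and $W_p^m$ the bound has order $1/n$ for $1<p\le2$ and $n^{-2/p}$ for $2<p<\infty$. This method uses resolvents of translates of $A$.
- If $E$ is 2-uniformly convex and $J$ is Hölder continuous on bounded sets, the resolvent in (2) is enough for strong convergence with residual $o(1/n)$ (Theorem 2).
- No deterministic method has a better worst-case exponent in $L_p[0,1]$, $1<p<\infty$ (Theorem 4).

Several ingredients are known. The one-step estimate adapts those of [1, 4], and strong convergence comes from the usual Tikhonov anchoring. Repeated regularization around updated centres was used to reduce gradients in Euclidean spaces in [14–16]. The description of averages by enlargements of monotone operators comes from [17, 18]. The lower bound uses the resisting oracle technique of [19]; see [20] for smooth convex minimization in $\ell_p$.

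To our knowledge, the new points are the restart rule, the resulting residual bound in Banach spaces, and the nonlinear operator used in the lower bound. The rule moves both the centre and the right-hand side to their averages and halves the length of the run. It does not accumulate regularizers and needs no inner product.

Section 2 collects the geometric facts. Section 3 describes the algorithm, and Section 4 proves the main theorem. Sections 5 and 6 treat variants and variational inequalities. Section 7 contains the lower bounds.

## 2. Preliminaries

The modulus of convexity of $E$ is the nondecreasing function

$$\delta_E(\varepsilon)=\inf\Bigl\{1-\tfrac12\|x+y\|:\ \|x\|=\|y\|=1,\ \|x-y\|\ge\varepsilon\Bigr\},\qquad 0\le\varepsilon\le2.$$

Throughout, $E$ is uniformly convex, that is, $\delta_E(\varepsilon)>0$ for $\varepsilon>0$. It is $p$-uniformly convex, $p\ge2$, if $\delta_E(\varepsilon)\ge c\varepsilon^p$ for some $c>0$.

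A uniformly convex space is reflexive, and each of its points has a unique nearest point in any nonempty closed convex set. Moreover, $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$ [21].

The normalized duality mapping

$$Jx=\{u\in E^*:\ \langle u,x\rangle=\|x\|^2=\|u\|_*^2\}$$

is the subdifferential of $\frac12\|\cdot\|^2$. It is single-valued when $E$ is smooth.

**Lemma 1** ([22, 23]). Let $A:E\to2^{E^*}$ be maximal monotone, and let $B:E\to E^*$ be monotone and Lipschitz continuous. Then $A+B$ is maximal monotone. For all $c\in E$ and $\lambda>0$, the operator $J(\cdot-c)+\lambda A$ is onto $E^*$.

For $u\in Jx$ we use Alber's functional [24]

$$D(y,x)=\|y\|^2-2\langle u,y\rangle+\|x\|^2\ \ge\ (\|y\|-\|x\|)^2.$$

If $E$ is not smooth, it depends on the choice of $u$. For $u\in Jx$ and $u'\in Jx'$ we have the three-point identity

$$D(y,x')=D(y,x)-D(x',x)+2\langle u-u',y-x'\rangle. \tag{3}$$

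The analysis in [1] rests on the inequality $\|y-x\|^2\le\mu D(y,x)$, which requires 2-uniform convexity. We weaken it. A nondecreasing sequence of numbers $\mu_N\ge1$ is called *admissible* if $\mu_N/N\to0$ and

$$\|y-x\|^2\le\mu_N\Bigl(D(y,x)+\frac1N\|y\|^2\Bigr)\qquad\forall N\ge1,\ \ x,y\in E,\ \ u\in Jx. \tag{4}$$

**Lemma 2.** In every uniformly convex space, the sequence

$$\mu_N=\max\Bigl\{2,\ \sup_{0<\varepsilon\le2}\frac{2\varepsilon^2}{4\delta_E(\varepsilon)+1/N}\Bigr\}$$

is admissible. If $\delta_E(\varepsilon)\ge c\varepsilon^p$ with $p\ge2$, then $\mu_N\le\max\{2,\ 2(4c)^{-2/p}N^{1-2/p}\}$.

**Proof.** Inequality (4) is clear if $x=0$ or $y=0$. Otherwise put $x'=x/\|x\|$, $y'=y/\|y\|$, $\varepsilon=\|x'-y'\|$ and $\rho=\min\{\|x\|,\|y\|\}$. Then

$$D(y,x)=(\|y\|-\|x\|)^2+2\|x\|\|y\|\Bigl(2-\Bigl\langle\frac u{\|x\|},x'+y'\Bigr\rangle\Bigr)\ge(\|y\|-\|x\|)^2+4\rho^2\delta_E(\varepsilon).$$

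Also $\|y-x\|\le\bigl|\|y\|-\|x\|\bigr|+\rho\varepsilon$. Hence

$$\|y-x\|^2\le2(\|y\|-\|x\|)^2+\mu_N\rho^2\bigl(4\delta_E(\varepsilon)+1/N\bigr),$$

and (4) follows.

The sequence is clearly nondecreasing. Splitting the supremum at any $\varepsilon_0\in(0,2)$ gives

$$\frac{\mu_N}N\le\max\Bigl\{\frac2N,\ 2\varepsilon_0^2,\ \frac2{N\delta_E(\varepsilon_0)}\Bigr\},$$

so $\mu_N/N\to0$. The last claim follows from $4c\varepsilon^p+1/N\ge(4c\varepsilon^p)^{2/p}N^{2/p-1}$. ∎

**Remark 1.** In $\ell_p$, $L_p$ and $W_p^m$ with $1<p\le2$, one can take the constant $\mu_N=1/(p-1)$ used in [1]. For $p>2$, Clarkson's inequality gives $c=1/(p2^p)$, so one can take $\mu_N=10N^{1-2/p}$.

Let $T$ be a maximal monotone operator with graph $\Gamma(T)$. For $g\ge0$, its enlargement $T^g$ is defined by [17]

$$b\in T^gz\quad\Longleftrightarrow\quad\langle w-b,y-z\rangle\ge-g\quad\forall(y,w)\in\Gamma(T).$$

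Maximality means that $T^0=T$.

Let $(x_i,v_i)\in\Gamma(T)$, $1\le i\le N$, have arithmetic mean $(\bar x,\bar v)$. Averaging the inequalities $\langle w-v_i,y-x_i\rangle\ge0$ gives the transportation formula [17]:

$$\bar v\in T^g\bar x\quad\text{whenever}\quad g\ge0\ \text{ and }\ g\ge\frac1N\sum_{i=1}^N\langle v_i,x_i-\bar x\rangle. \tag{5}$$

## 3. Algorithm

Put $T=A+B$ and $Z=T^{-1}0$. We make the following assumptions:

- $E$ is uniformly convex, and an admissible sequence $(\mu_N)$ is known;
- $A:E\to2^{E^*}$ is maximal monotone;
- $B:E\to E^*$ is monotone and $L$-Lipschitz, where $L>0$ need not be known;
- the closed convex set $Z$ is nonempty.

The basic block, called a stage, makes $N$ operator extrapolation steps for a regularized form of the inclusion $b\in Tx$. It uses a step size $\lambda$ and an estimate $\ell$ of the Lipschitz constant.

**Stage$(c,b,N,K)$.** Set $x_{-1}=x_0=c$, $u_0=0$ and $\alpha=K/N$. For $i=0,\dots,N-1$:

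1. Find $x_{i+1}$, $u_{i+1}\in J(x_{i+1}-c)$ and $a_{i+1}\in Ax_{i+1}$ such that
$$(1+\alpha)u_{i+1}+\lambda a_{i+1}=u_i-\lambda(2Bx_i-Bx_{i-1}-b). \tag{6}$$
2. Put $v_{i+1}=a_{i+1}+Bx_{i+1}$ and test whether
$$\|Bx_{i+1}-Bx_i\|_*\le\ell\|x_{i+1}-x_i\|. \tag{7}$$

Return $(\bar x,\bar v)=\frac1N\sum_{i=1}^N(x_i,v_i)$.

Equation (6) is solvable by Lemma 1. It amounts to one resolvent of the translated operator $A(c+\cdot)$. If $E$ is not smooth, any solution of (6) may be used.

**Algorithm 1.** Choose $x^\circ\in E$ and $\ell_0>0$, and set $\ell\leftarrow\ell_0$. For $m=0,1,2,\dots$ perform the following cycle.

1. Set $M=2^m$ and $\lambda=1/(2\mu_M\ell)$.
2. Compute $(y_m,w_m)=\mathrm{Stage}\bigl(x^\circ,0,M,9+\sqrt{M/\mu_M}\bigr)$.
3. Set $(c_0,b_0)=(y_m,0)$ and compute
$$(c_{k+1},b_{k+1})=\mathrm{Stage}(c_k,b_k,2^{m-k},9),\qquad k=0,\dots,m.$$
4. Output $(c_{m+1},b_{m+1})$.

If test (7) fails at some step, set
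$$\ell\leftarrow2\,\frac{\|Bx_{i+1}-Bx_i\|_*}{\|x_{i+1}-x_i\|},$$
interrupt the cycle without output, and start cycle $m+1$.

An averaged pair $(c_k,b_k)$ need not belong to $\Gamma(T)$. The last stage of a cycle has length one, however, so every output does.

An interruption is possible only when $\ell<L$. It at least doubles $\ell$, and the new value is at most $2L$. Thus only finitely many cycles are interrupted, and at all times

$$\ell\le\bar L:=\max\{\ell_0,2L\}.$$

Cycle $m$ has at most $3\cdot2^m-1$ steps and $m+2$ stages. It therefore uses at most $3\cdot2^m+m+1\le4\cdot2^m$ values of $B$. Cycles $0,\dots,m$ together use fewer than $8\cdot2^m$ values.

We write $(\hat x_n,\hat v_n)$ for the latest output available after $n$ evaluations of $B$.

## 4. Proof of convergence

In Lemmas 3 and 4 we consider a stage in which all tests (7) hold, with $N\le M$, $K\ge9$ and $\lambda=1/(2\mu_M\ell)$. Put

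$$\Lambda=N\lambda,\qquad D_i(y)=D(y-c,x_i-c),$$

where $D_i$ is formed with $u_i$.

**Lemma 3.** For all $y\in E$ and $1\le j\le N$,

$$\frac12D_j(y)+2\lambda\sum_{i=1}^j\langle v_i-b,x_i-y\rangle+\frac{K-1}N\sum_{i=1}^j\|x_i-c\|^2\le\Bigl(K+\frac32\Bigr)\|y-c\|^2. \tag{8}$$

**Proof.** Put $\theta=1/(2\mu_M)$ and $r_i=\lambda(Bx_i-Bx_{i-1})$. Then $r_0=0$, and (7) gives $\|r_i\|_*\le\theta\|x_i-x_{i-1}\|$. Equation (6) can be written as

$$u_i-u_{i+1}=\alpha u_{i+1}+\lambda(v_{i+1}-b)+r_i-r_{i+1}. \tag{9}$$

Define
$$V_i=D_i(y)+2\langle r_i,y-x_i\rangle+\theta\|x_i-x_{i-1}\|^2.$$
Substitute (9) in (3), and use

$$2\langle u_{i+1},y-x_{i+1}\rangle\le\|y-c\|^2-\|x_{i+1}-c\|^2, \tag{10}$$

$$2\langle r_i,x_i-x_{i+1}\rangle\le\theta\|x_i-x_{i-1}\|^2+\theta\|x_{i+1}-x_i\|^2.$$

The result is

$$\begin{aligned}V_{i+1}\le{}&V_i-2\lambda\langle v_{i+1}-b,x_{i+1}-y\rangle+\alpha\bigl(\|y-c\|^2-\|x_{i+1}-c\|^2\bigr)\\&+2\theta\|x_{i+1}-x_i\|^2-D_i(x_{i+1}).\end{aligned}$$

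By (4) with index $M\ge N$, the second line is at most $\|x_{i+1}-c\|^2/N$. Inequality (4) also gives

$$V_j\ge D_j(y)-\theta\|y-x_j\|^2\ge\tfrac12D_j(y)-\tfrac12\|y-c\|^2.$$

Sum over $i=0,\dots,j-1$. Since $V_0=\|y-c\|^2$ and $j\alpha\le K$, we obtain (8). ∎

The next lemma describes the effect of a stage. The inclusion $b\in Tx$ need not be solvable here.

**Lemma 4.** Let $b\in T^gz$, and define $s\ge0$ by

$$s^2=\frac{(K+3/2)\|z-c\|^2+2\Lambda g}{K-1}.$$

Then

$$\|\bar x-c\|\le s,\qquad\|\bar v-b\|_*\le\frac{(2K+1)s}\Lambda,\qquad\bar v\in T^{g^+}\bar x\ \text{ with }\ g^+=\frac{5s^2}{4\Lambda}.$$

**Proof.** Put $Q=\frac1N\sum_{i=1}^N\|x_i-c\|^2$. Since $v_i\in Tx_i$, we have $\langle v_i-b,x_i-z\rangle\ge-g$. Hence (8) with $y=z$ gives

$$Q\le s^2,\qquad D_j(z)\le2(K-1)s^2\quad(1\le j\le N). \tag{11}$$

By convexity, $\|\bar x-c\|^2\le Q\le s^2$. This is the first claim.

Now take $y=\bar x$ and $j=N$ in (8). The terms containing $b$ cancel, so

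$$\frac{2\Lambda}N\sum_{i=1}^N\langle v_i,x_i-\bar x\rangle\le\Bigl(K+\frac32\Bigr)Q-(K-1)Q\le\frac52s^2.$$

The third claim follows from (5).

Finally, summing (9) gives

$$\Lambda(\bar v-b)=r_N-u_N-\frac KN\sum_{i=1}^Nu_i. \tag{12}$$

Let $P=\max_i\|x_i-c\|$. From (11), $\|z-c\|\le s$ and $K\ge9$ we get

$$P\le\bigl(1+\sqrt{2(K-1)}\bigr)s\le\tfrac12(K+1)s.$$

We have $\|u_i\|_*=\|x_i-c\|$ and $\|r_N\|_*\le2\theta P\le P$. So the right side of (12) has norm at most $2P+K\sqrt Q\le(2K+1)s$. ∎

From one stage to the next, $\Lambda$ is halved. We now show that $s$ decreases faster, so the changes of the right-hand side are bounded by a convergent geometric series.

**Lemma 5.** Suppose that cycle $m$ is completed. Then for every $z\in Z$,

$$\|c_{m+1}-y_m\|\le2\|y_m-z\|,\qquad\|b_{m+1}\|_*\le220\,\ell\,\frac{\mu_M}M\,\|y_m-z\|.$$

**Proof.** Stage $k$ of step 3 has $\Lambda_k=2^{-k}\Lambda_0$, where $\Lambda_0=M/(2\mu_M\ell)$. Apply Lemma 4 to stage $0$ with the given $z$ and $g=0$. The corresponding number $s$ is

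$$s_0=\sqrt{21/16}\,\|y_m-z\|\le1.15\,\|y_m-z\|.$$

Suppose that Lemma 4 has been applied to stage $k$ with the number $s_k$. Then $b_{k+1}\in T^gc_{k+1}$ for $g=5s_k^2/(4\Lambda_k)$. We can therefore apply it to stage $k+1$ with this $g$ and with $c_{k+1}$ in place of $z$. This gives

$$s_{k+1}^2=\frac{2\Lambda_{k+1}}8\cdot\frac{5s_k^2}{4\Lambda_k}=\frac5{32}s_k^2.$$

Thus $s_k\le(2/5)^ks_0$. Since $b_0=0$,

$$\|c_{m+1}-y_m\|\le\sum_{k=0}^ms_k\le\frac53s_0,\qquad\|b_{m+1}\|_*\le19\sum_{k=0}^m\frac{s_k}{\Lambda_k}\le\frac{19s_0}{\Lambda_0}\sum_{k\ge0}\Bigl(\frac45\Bigr)^k=\frac{95s_0}{\Lambda_0}.$$

Both claims follow. ∎

We can now prove the main theorem.

**Theorem 1.** Let $E$ be a uniformly convex real Banach space with an admissible sequence $(\mu_N)$. Let $A$ be maximal monotone, let $B$ be monotone and $L$-Lipschitz, and let $Z\ne\varnothing$. Denote by $z$ the point of $Z$ nearest to $x^\circ$, and put $R=\|x^\circ-z\|$ and $\bar L=\max\{\ell_0,2L\}$. Then Algorithm 1 has the following properties.

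1. The sequence $(\hat x_n)$ converges strongly to $z$.
2. For every $n\ge16\max\{1,L/\ell_0\}$ an output is available, and
$$\hat v_n\in(A+B)\hat x_n,\qquad\|\hat v_n\|_*\le8000\,\bar LR\,\frac{\mu_n}n.$$
3. $\|\hat v_n\|_*=o(\mu_n/n)$ as $n\to\infty$.

In particular, if $E$ is $p$-uniformly convex and $(\mu_N)$ is taken from Lemma 2, then $\|\hat v_n\|_*=o(n^{-2/p})$.

**Proof.** Apply Lemma 4 to step 2 of a completed cycle, with the point $z$, with $g=0$, and with $K=9+\sqrt{M/\mu_M}$. We obtain

$$\|y_m-x^\circ\|\le R\sqrt{\frac{K+3/2}{K-1}}\le1.15R, \tag{13}$$

and also

$$\|w_m\|_*\le\frac{1.15(2K+1)R}\Lambda,\qquad w_m\in T^{g_m}y_m\ \text{ with }\ g_m\le\frac{2R^2}\Lambda.$$

Here $\Lambda\ge M/(2\mu_M\bar L)$. All but finitely many cycles are completed, and $M/\mu_M\to\infty$. Hence $K\to\infty$, $w_m\to0$ and $g_m\to0$.

Let $y$ be a weak cluster point of $(y_m)$. For $(x,v)\in\Gamma(T)$, passing to the limit in $\langle v-w_m,x-y_m\rangle\ge-g_m$ gives $\langle v,x-y\rangle\ge0$. Since $T$ is maximal monotone, $y\in Z$.

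By (13), $\limsup\|y_m-x^\circ\|\le R$. Thus $\|y-x^\circ\|\le R$, which forces $y=z$. It follows that $y_m\rightharpoonup z$ and $\|y_m-x^\circ\|\to\|z-x^\circ\|$. Uniform convexity now gives $y_m\to z$. By Lemma 5 the outputs also converge to $z$, which proves assertion 1.

Let $n\ge16\max\{1,L/\ell_0\}$. Let $m$ be the last cycle that has been completed or interrupted after $n$ evaluations. Then $n<8\cdot2^{m+1}$, so

$$2^m>n/16\ge L/\ell_0.$$

If all cycles before $m$ were interrupted, then cycle $m$ has $\ell\ge2^m\ell_0>L$ and is completed. So there is a last completed cycle $j\le m$, and clearly $2^j\le n$.

Let $\ell_j$ be the value of $\ell$ in cycle $j$. Cycles $j+1,\dots,m$ were interrupted, so $2^{m-j}\ell_j\le\bar L$. Lemma 5 gives

$$\|\hat v_n\|_*\le220\,\ell_j\frac{\mu_{2^j}}{2^j}\|y_j-z\|\le220\,\bar L\frac{\mu_n}{2^m}\|y_j-z\|\le3520\,\bar L\frac{\mu_n}n\|y_j-z\|.$$

By (13), $\|y_j-z\|\le2.15R$, which proves assertion 2. As $n\to\infty$ we have $j\to\infty$ and $y_j\to z$, which proves assertion 3. ∎

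**Remark 2.** If $\ell_0$ is a nonzero difference quotient $\|Bx-By\|_*/\|x-y\|$, then $\bar L=2L$. The numerical constants have not been optimized.

## 5. Algorithm variants

If $L$ is known, one can take $\ell_0=L$ and omit test (7). For the equation $Bx=0$, step (6) is explicit:

$$u_{i+1}=\frac{u_i-\lambda(2Bx_i-Bx_{i-1}-b)}{1+\alpha},\qquad x_{i+1}=c+J^{-1}u_{i+1}.$$

In this case Theorem 1 bounds $\|B\hat x_n\|_*$.

Under stronger geometric assumptions, the translation of $A$ can be avoided. Let $E$ be smooth, and suppose that

$$\|y-x\|^2\le\mu D(y,x)\quad\forall x,y\in E,\qquad J\text{ is }\gamma\text{-Hölder on bounded sets}, \tag{14}$$

with known $\mu\ge1$ and $\gamma\in(0,1]$. In $\ell_p$, $L_p$ and $W_p^m$ with $1<p\le2$, this holds with $\gamma=p-1$ [24, 25].

**Algorithm 2.** Run Algorithm 1 with $x^\circ=0$, $\mu_N=\mu$ and two changes.

1. In every stage use $u_i=Jx_i-Jc$, so that (6) becomes
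$$x_{i+1}=\Bigl(J+\frac\lambda{1+\alpha}A\Bigr)^{-1}\Bigl(\frac{Jx_i+\alpha Jc-\lambda(2Bx_i-Bx_{i-1}-b)}{1+\alpha}\Bigr).$$
2. In step 3 use $K=1+2\cdot4^{1/\gamma}$ instead of $9$.

**Theorem 2.** Let $E$ be a smooth uniformly convex space satisfying (14), and let $A$ and $B$ be as in Theorem 1, with $Z\ne\varnothing$. Then the outputs $\hat x_n$ of Algorithm 2 converge strongly to the solution $z$ of least norm. Moreover, $\hat v_n\in(A+B)\hat x_n$ and $\|\hat v_n\|_*=o(1/n)$.

**Proof.** Step 2 has centre $0$ and is unchanged. Hence $y_m\to z$, and so $D(z,y_m)\to0$.

For the stages of step 3, repeat the proof of Lemma 3 with $D_i(y)=D(y,x_i)$ and with $D(\cdot,c)$ in place of $\|\cdot-c\|^2$. Inequality (10) then follows from (3), and (14) replaces (4). Thus (8) holds in the new notation.

The function $D(\cdot,c)$ is convex. Therefore the proofs of (11) and of the third claim of Lemma 4 carry over, with

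$$s^2=\frac{(K+3/2)D(z,c)+2\Lambda g}{K-1}.$$

By (11) and (14), all points of such a stage satisfy

$$\|x_i-c\|\le\kappa s,\qquad\kappa=\sqrt\mu\,\bigl(1+\sqrt{2(K-1)}\bigr).$$

As in Lemma 5, we obtain

$$s_0^2\le2D(z,y_m),\qquad s_k=\beta^ks_0,\qquad\beta^2=\frac5{4(K-1)}.$$

All points of step 3 lie within $\kappa s_0/(1-\beta)$ of $y_m$. Since $s_0\to0$ as $m\to\infty$, the outputs converge to $z$. These points also stay in a fixed bounded set, on which $J$ has some Hölder constant $H$.

Identity (12) is unchanged. It gives

$$\Lambda_k\|b_{k+1}-b_k\|_*\le\kappa s_k+(K+1)H(\kappa s_k)^\gamma\le Cs_k^\gamma,$$

with $C$ independent of $k$ and $m$. Since $2\beta^\gamma=(5/8)^{\gamma/2}<1$,

$$\|b_{m+1}\|_*\le\frac{Cs_0^\gamma}{\Lambda_0}\sum_{k\ge0}(2\beta^\gamma)^k=o(2^{-m}).$$

For large $n$, the latest output comes from a cycle with $2^m>n/16$. ∎

## 6. Application to variational inequalities

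Let $C\subseteq E$ be nonempty, closed and convex. The problem

$$\text{find }x\in C:\quad\langle Bx,y-x\rangle\ge0\quad\forall y\in C \tag{15}$$

is inclusion (1) with the normal cone operator $A=N_C$. Step (6) becomes

$$x_{i+1}=\operatorname*{argmin}_{x\in C}\Bigl\{\frac{1+\alpha}2\|x-c\|^2-\bigl\langle u_i-\lambda(2Bx_i-Bx_{i-1}-b),x\bigr\rangle\Bigr\}.$$

**Theorem 3.** Under the assumptions of Theorem 1 with $A=N_C$, the points $\hat x_n\in C$ converge strongly to the solution of (15) nearest to $x^\circ$. For $n\ge16\max\{1,L/\ell_0\}$,

$$\langle B\hat x_n,\hat x_n-y\rangle\le8000\,\bar LR\,\frac{\mu_n}n\,\|\hat x_n-y\|\qquad\forall y\in C.$$

**Proof.** Since $\hat v_n-B\hat x_n\in N_C\hat x_n$, the left side is at most $\langle\hat v_n,\hat x_n-y\rangle$. Apply Theorem 1. ∎

Here $B$ is evaluated at the output itself. The usual estimates for averages control the smaller quantity $\langle By,\hat x_n-y\rangle$.

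## 7. Lower bounds

Let $E=L_p[0,1]$, $q=p/(p-1)$ and $A=0$. By a deterministic method we mean any rule that selects points $y_1,y_2,\dots\in E$, where $y_k$ depends only on $By_1,\dots,By_{k-1}$. The answer of the method is counted as one of these points. Algorithm 1 belongs to this class.

**Theorem 4.** For every $1<p<\infty$ there is $c_p>0$ with the following property. For any deterministic method, any $n\ge1$ and any $L,R>0$, there is a monotone $L$-Lipschitz operator $B:L_p[0,1]\to L_q[0,1]$ with a zero of norm at most $R$ such that

$$\min_{1\le k\le n}\|By_k\|_q\ge\begin{cases}c_p\,LR\,n^{-1},&1<p\le2,\\[2pt] c_p\,LR\,n^{-2/p}\bigl(\ln(1+8n)\bigr)^{-(1-2/p)},&2<p<\infty.\end{cases}$$

The proof uses a finite-dimensional operator that reveals at most one new coordinate per evaluation. Write $\mathbf 1=(1,\dots,1)$.

**Lemma 6.** Let $2\le p<\infty$ and $n\ge1$. There is a monotone map $F:\mathbb R^n\to\mathbb R^n$ with $F(\mathbf 1)=0$ and the following properties.

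- (a) $\|F(t)-F(t')\|_q\le L_n\|t-t'\|_p$, where $L_n=C_p(\ln(1+8n))^{1-2/p}$ and $C_p$ depends only on $p$.
- (b) If $1\le k\le n$ and $t_k=\dots=t_n=0$, then $F_j(t)=0$ for $j>k$, and $\|F(t)\|_1\ge1/2$.

**Proof.** For $p=2$ take $F_j(t)=t_j-t_{j-1}$ with $t_0=1$. Let now $p>2$, and put

$$\beta=\frac{p-2}2,\qquad r=1+\frac1\beta=\frac p{p-2},\qquad\kappa=2^{-\beta-5}.$$

Note that $1/q=1/2+1/(2r)$.

*Step 1: a scalar estimate.* Let $\zeta\in[0,1]$ be a random variable, symmetric about $1/2$, with
$$\mathbb P(\zeta\le\sigma)=\tfrac12(2\sigma)^\beta\qquad\text{for }0\le\sigma\le\tfrac12.$$
Put $\xi=1+\zeta$. For real $H$ and $y$, let $e=(H-\xi y)_+$ and $\rho=\mathbb P(e>0)$. We claim that

$$\mathbb Ee\ge\kappa|H|\rho^r. \tag{16}$$

We may assume $H\ne0$ and $\rho>0$. If $|y|\le|H|/4$, then $H>0$ and $e\ge H/2$, so (16) holds.

Otherwise, by symmetry, $H-\xi y$ has the law of $|y|(\sigma_0-\zeta)$ for some $\sigma_0>0$. Put $\sigma=\min\{\sigma_0,1\}$. Then $\rho\le(2\sigma)^\beta$, and

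$$\mathbb Ee\ge|y|\,\frac\sigma2\,\mathbb P\Bigl(\zeta\le\frac\sigma2\Bigr)=\frac{|y|}4\sigma^{\beta+1}\ge\kappa|H|\rho^r.$$

*Step 2: a monotone recursion.* Let $\eta=1/(4n)$ and $H_0=1$. For $t\in\mathbb R^n$ and $j=1,\dots,n$, define

$$e_j=\bigl(H_{j-1}-\xi(t_j+\eta)\bigr)_+,\qquad H_j=H_{j-1}-\eta-\mathbb Ee_j,\qquad\pi_j=\mathbb E(\xi e_j),\qquad\rho_j=\mathbb P(e_j>0).$$

Of these quantities only $e_j$ is random. Put $S(t)=\sum_j\pi_j(t)$. We have

$$\mathbb Ee_j\le\pi_j\le2\,\mathbb Ee_j,\qquad\sum_{i\le j}\mathbb Ee_i=1-j\eta-H_j,\qquad H_j=\mathbb E\min\{H_{j-1},\xi(t_j+\eta)\}-\eta. \tag{17}$$

Let $\Delta$ denote the difference between the values at $t$ and at $t'$. The positive part is firmly nonexpansive, so $\Delta e_j(\Delta H_{j-1}-\xi\Delta t_j)\ge(\Delta e_j)^2$. Equivalently,

$$-2\xi\,\Delta e_j\,\Delta t_j\ge(\Delta e_j)^2+(\Delta H_{j-1}-\Delta e_j)^2-(\Delta H_{j-1})^2.$$

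By Jensen's inequality, the middle term on the right has expectation at least $(\Delta H_j)^2$. Taking expectations and summing, with $\Delta H_0=0$, we get

$$-2\langle\Delta\pi,\Delta t\rangle\ge\sum_j\mathbb E(\Delta e_j)^2.$$

The variable $\Delta e_j$ vanishes outside an event of probability at most $\rho_j+\rho_j'$. Hence $|\Delta\pi_j|^2\le4(\rho_j+\rho_j')\,\mathbb E(\Delta e_j)^2$. Hölder's inequality now gives

$$\|\Delta\pi\|_q^2\le-8\|\rho+\rho'\|_r\,\langle\Delta\pi,\Delta t\rangle. \tag{18}$$

*Step 3: a bound for $\rho$.* Suppose that $S(t)\le2$. By (17), the decreasing sequence $(H_j)$ stays in $[-2,2]$. By (16),

$$H_{j-1}-H_j\ge d_j:=\kappa\rho_j^r(\eta+|H_{j-1}|).$$

For $h\in[H_{j-1}-d_j,H_{j-1}]$ we have $\eta+|h|\le2(\eta+|H_{j-1}|)$. These intervals have disjoint interiors, so

$$\frac\kappa2\sum_j\rho_j^r\le\int_{-2}^2\frac{dh}{\eta+|h|}=2\ln(1+8n).$$

Put $L_n=16\bigl(4\kappa^{-1}\ln(1+8n)\bigr)^{1/r}$. Then (18) yields

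$$\|\Delta\pi\|_q^2\le-L_n\langle\Delta\pi,\Delta t\rangle\qquad\text{if }S(t)\le2\text{ and }S(t')\le2. \tag{19}$$

*Step 4: definition of $F$.* The function $S$ is continuous, and it vanishes when all $t_j\ge1$. Let $\nu(t)$ be the least $\nu\ge0$ with $S(t+\nu\mathbf 1)\le2$. Put

$$\tilde t=t+\nu(t)\mathbf 1,\qquad F(t)=-\pi(\tilde t).$$

Then $F(\mathbf 1)=0$. If $\nu(t)>0$, then $S(\tilde t)=2$. Consequently $(\nu(t)-\nu(t'))(S(\tilde t)-S(\tilde t'))\ge0$. Together with (19), this gives

$$\langle F(t)-F(t'),t-t'\rangle\ge\langle F(t)-F(t'),\tilde t-\tilde t'\rangle\ge L_n^{-1}\|F(t)-F(t')\|_q^2.$$

So $F$ is monotone and satisfies (a).

*Step 5: proof of (b).* Let $t_k=\dots=t_n=0$, and consider the recursion at $\tilde t$.

Suppose first that $\nu(t)=0$. Then (17) gives $H_k\le\eta$. For $j>k$ we have $H_{j-1}\le\eta\le\xi\eta$, so $\pi_j=0$. Also $S(\tilde t)\ge1-k\eta-H_k\ge1/2$.

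Suppose now that $\nu(t)>0$, so that $S(\tilde t)=2$. Let $j$ be the last index with $\pi_j>0$. If $j\ge k$, then $\tilde t_j>0$, and hence $H_{j-1}>0$. By (17), $H_j>-\eta$ and $S(\tilde t)\le2(1-j\eta-H_j)<2$, a contradiction. Thus $j<k$, and (b) holds in this case too. ∎

**Proof of Theorem 4.** By rescaling the argument and the values of $B$, it suffices to treat one pair $(L,R)$ for each $n$ and $p$.

Let $p\ge2$, and take $F$ from Lemma 6. Divide $[0,1]$ into $n$ equal intervals. When the method selects $y_k$, choose $f_k\in L_q$ of norm one, supported in the $k$-th interval, such that

$$\langle f_k,y_i\rangle=0\qquad\text{for all }i\le k.$$

Give the method the answer $\sum_{j\le k}F_j(t^k)f_j$, where

$$t^k=\bigl(\langle f_1,y_k\rangle,\dots,\langle f_{k-1},y_k\rangle,0,\dots,0\bigr).$$

After $n$ steps, define $Ux=(\langle f_j,x\rangle)_{j=1}^n$ and $Bx=U^*F(Ux)$. Then $Uy_k=t^k$, so by (b) all the answers were true values of $B$.

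The map $U^*:\ell_q^n\to L_q$ is an isometry. Hence $B$ is monotone and $L_n$-Lipschitz. The function $z=\sum_j|f_j|^{q-1}\operatorname{sign}f_j$ satisfies $Uz=\mathbf 1$, so it is a zero of $B$, and $\|z\|_p=n^{1/p}$. Finally, (b) gives

$$\|By_k\|_q=\|F(t^k)\|_q\ge\tfrac12n^{-1/p}.$$

This is the required bound for $L=L_n$ and $R=n^{1/p}$.

Let $1<p<2$, and take the map $F$ for the exponent $2$. Fix $n$ disjoint blocks of $n+1$ Rademacher functions. Choose $f_k$ in the span of the $k$-th block, with $\|f_k\|_2=1$ and $\langle f_k,y_i\rangle=0$ for $i\le k$. Define the answers, $U$ and $B$ as before.

Khintchine's inequality gives $\|a\|_2\le\|U^*a\|_q\le\sqrt q\,\|a\|_2$ for $a\in\mathbb R^n$. Thus $B$ is monotone and $2q$-Lipschitz, and $\|By_k\|_q\ge1/(2\sqrt n)$. The function $z=\sum_jf_j$ is a zero of $B$ with $\|z\|_p\le\sqrt n$. This is the required bound for $L=2q$ and $R=\sqrt n$. ∎

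## 8. Conclusions

The weak convergence theorem of [1] assumes 2-uniform convexity, uniform smoothness and sequential weak continuity of $J$. For the restarted method, uniform convexity is the only geometric assumption, the convergence is strong, and the residual has an explicit bound. This provides the strongly convergent modification and the extension to $p>2$ requested in [1].

In 2-uniformly convex spaces the residual is $o(1/n)$. These estimates concern the modified method, and we make no claim about the rate of (2) itself.

Two questions remain. The first is whether the logarithmic gap between Theorems 1 and 4 for $p>2$ can be closed. The second is whether the rate $n^{-2/p}$ can be attained for all $p>2$ without translating $A$.
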